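\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Hel}{\mathrm{H}^2}
\newcommand{\Jreg}{J_{\mathrm{reg}}}
\newcommand{\Jres}{J_{\mathrm{res}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp residual bounds for score-based solvers of reaction-diffusions with unbounded growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based particle solvers for reaction-diffusion equations are trained by minimizing a self-consistency residual $J$. Hou and Li proved that $J$ bounds the Kullback--Leibler (KL) error linearly when the growth rate is bounded. They left open the unbounded case, which contains the Wasserstein--Fisher--Rao (WFR) gradient flow and the Ornstein--Uhlenbeck (OU) equation with a linear source. We prove a H\"older bound that allows unbounded growth, requires no decay of the learned density, and reduces to their bound when the growth is bounded. For a class of regular problems, we show that bounded growth is necessary for a linear bound. For the WFR flow with reaction strength $\beta$, the KL error at time $t$ is $O\bigl(J^{(\alpha+e^{-\beta t})/(\alpha+1)}\bigr)$, where $\alpha\ge0$ is the order of a moment of the ratio between the target and the initial density. This exponent is optimal for every $\alpha$ and every $t>0$. The bound uses no convexity or functional inequality, and it is uniform in time when $\alpha>0$. For the OU equation, $J$ does not control the error at all. An explicit weight in the residual restores a linear KL bound, and neither its exponential rate nor its polynomial degree can be lowered.
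\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a positive density $\rho$ on $[0,T]\times\R^d$ that evolves by
\begin{equation}\label{eq:rd}
  \partial_t\rho+\nabla\!\cdot(\rho\,b)=\gamma\Delta\rho+g(t,x,\rho)\,\rho,\qquad \rho(0)=\rho_0,
\end{equation}
with a drift $b$, a diffusion constant $\gamma>0$ and a local rate $g$ of birth or death. Hou and Li~\cite{HL} recently proposed a mesh-free solver for this equation. Weighted particles follow a learned velocity $v$ and define a density $\mu$. The velocity is trained to reduce $\Jreg(v)$, the mean square of $v-b+\gamma\nabla\log\mu$. Their main theorem~\cite[Theorem~2.5]{HL} justifies this objective. If $g$ is non-increasing in the density, the densities decay fast enough, and $\sup_x[g(t,x,\rho(t,x))]_+$ is integrable in time, then the Kullback--Leibler (KL) divergence of $\mu$ from $\rho$ is at most a constant times $\Jreg(v)$.

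The growth condition fails for two of their three model equations. In the Wasserstein--Fisher--Rao (WFR) gradient flow towards a target $\pi$, the rate $\beta\log(\pi/\rho)$ is unbounded when $\rho$ has lighter tails than $\pi$. In the Ornstein--Uhlenbeck (OU) equation with a linear source, the rate is $a\cdot x$. Hou and Li note that these cases need a tail estimate for the error that is uniform over the candidate velocities, and they leave it open~\cite[Section~5 and Appendix~B.4]{HL}.

We settle both cases, and the answers are different. The starting point is that the local error grows at most at the rate $g(t,x,\max\{\mu,\rho\})$. If the reaction saturates, a fast growth rate therefore forces both densities to be small. This gives a tail estimate that does not involve $v$, and then a H\"older bound. A linear source does not saturate, and an arbitrarily small residual can produce an arbitrarily large error. Our results are:
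\begin{itemize}
  \item a H\"older residual inequality for unbounded growth rates, which contains the bound of~\cite{HL} with the same constant and replaces its decay assumption by a condition on the exact solution alone (Theorem~\ref{thm:main});
  \item a converse, showing that for regular problems a linear bound requires bounded growth (Theorem~\ref{thm:necessary});
  \item the optimal exponent for the WFR flow at every time, with explicit constants, together with a Hellinger bound whose constants do not depend on the target or the initial density (Theorem~\ref{thm:wfr});
  \item the failure of every bound in terms of $\Jreg$ for the OU equation, and a sharp weighted objective that controls the KL error linearly (Theorem~\ref{thm:ou}).
\end{itemize}

\paragraph{Related work.}
For mass-conserving equations, Bogachev, R\"ockner and Shaposhnikov~\cite{BRS} bound the relative entropy of two solutions by the mean-square difference of their drifts. Our truncation and cutoff argument is in the spirit of that work. Shen et al.~\cite{Shen} introduced self-consistency as a training principle. Boffi and Vanden-Eijnden~\cite{BV}, Shen and Wang~\cite{SW} and Lu et al.~\cite{LWX} bound the KL divergence by residuals of the score or the velocity. The closest work is~\cite{HL}, which adds the reaction. We use its setting, and our Lemma~\ref{lem:local} is a local, truncated form of its entropy identity that keeps part of a term discarded there. Zhou~\cite{Zhou} uses perturbations in remote regions to show that a small score error does not ensure stability of discretized samplers. Our examples also act in the tails, but the amplification comes from the reaction.

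Convergence of WFR flows to the target is studied in~\cite{LLN,LSW,MZ,CP}. Mustafi and Mukherjee~\cite{MM} compare two mass-normalized WFR flows on a compact domain, assuming a uniformly bounded change of the potential and bounded initial log-ratios. Here the domain is $\R^d$, the log-ratio is unbounded, and the perturbation is small only in mean square.

Several of our tools are classical. A H\"older exponent that decays in time is typical of log-Lipschitz estimates, as in the work of Yudovich~\cite{Yud} and Chemin~\cite{Che} on ideal fluids. Moments with a time-dependent order go back to Gross~\cite{Gross}, and our choice of order is suggested by the explicit solution of the Fisher--Rao flow~\cite{LSW,DP}. Weighting an entropy by a solution of the adjoint equation is the method of Michel, Mischler and Perthame~\cite{MMP}.

Section~\ref{sec:general} states the general inequality and its converse. Section~\ref{sec:models} treats the two model equations, and Section~\ref{sec:conclusion} discusses what remains open. Appendices~\ref{app:entropy}--\ref{app:ou} prove the four theorems in order.

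\section{Residual control with unbounded growth}\label{sec:general}

We first recall the framework of~\cite{HL} (Section~\ref{sec:setting}). We then state the H\"older bound (Section~\ref{sec:holder}) and show that it cannot be replaced by a linear one (Section~\ref{sec:necessary}).

\subsection{Problem setting}\label{sec:setting}

We write $\jb x=(1+|x|^2)^{1/2}$, $\log_+=\max\{\log,0\}$ and $M_u(t)=\int u(t,x)\dd x$. Integrals without a domain are over $\R^d$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{ass:main}
The drift $b$ is smooth. The rate $g(t,x,r)$ is continuous, $C^2$ in $(x,r)$ and non-increasing in $r>0$. The function $\rho$ is a smooth positive solution of \eqref{eq:rd} on $[0,T]\times\R^d$ with
\begin{equation}\label{eq:integrable}
  \sup_{0\le t\le T}M_\rho(t)<\infty,\qquad \int_0^T\!\!\int\frac{|b|}{\jb x}\,\rho\dd x\dd t<\infty .
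\end{equation}
\end{assumption}

The second condition in \eqref{eq:integrable} follows from the first when $b$ grows at most linearly, as it does in all examples of~\cite{HL}.

\begin{definition}[Admissible velocity~\cite{HL}]\label{def:admissible}
A field $v:[0,T]\times\R^d\to\R^d$ is \emph{admissible} if $\nabla v$ is bounded and $[0,T]$ splits into finitely many intervals, called windows, such that $v$ and its first three spatial derivatives extend continuously to each closed window.
\end{definition}

By~\cite[Proposition~2.3 and Appendix~A.1]{HL}, for an admissible $v$ the problem
\begin{equation}\label{eq:mu}
  \partial_t\mu+\nabla\!\cdot(\mu v)=g(t,x,\mu)\,\mu,\qquad\mu(0)=\rho_0,
\end{equation}
has exactly one positive solution $\mu=\mu[v]$ that is $C^2$ in $x$, continuous in $t$ and $C^1$ in $t$ on each window. It is obtained by integrating $\ddt\log\mu=g-\nabla\!\cdot v$ along the flow $X_t$ of $v$. The residual and the objective are
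\begin{equation}\label{eq:J}
  R_v:=v-b+\gamma\nabla\log\mu,\qquad
  \Jreg(v):=\int_0^T\frac1{M_\mu(t)}\int\mu\,|R_v|^2\dd x\dd t .
\end{equation}
We consider only velocities with $\sup_tM_\mu(t)<\infty$. For the equations of Section~\ref{sec:models} this holds automatically. With $\phi(s)=s\log s-s+1$, the error is measured by
\[
  \KL(\mu_t\|\rho_t):=\int\rho_t\,\phi(\mu_t/\rho_t)\dd x
  \qquad\text{and}\qquad
  \Hel(\mu_t,\rho_t):=\int\bigl(\sqrt{\mu_t}-\sqrt{\rho_t}\bigr)^2\dd x .
\]
Since $\log\sqrt s\ge1-1/\sqrt s$, we have $\phi(s)\ge(\sqrt s-1)^2$, and so $\Hel\le\KL$.

\subsection{H\"older stability of the induced density}\label{sec:holder}

We replace bounded growth by the condition
\begin{equation}\label{eq:envelope}
  g(t,x,r)\le G(t)+\beta\log_+\frac{K(t,x)}{r}\qquad\text{for all }r\ge\rho(t,x),
\end{equation}
where $0\le G\in L^1(0,T)$, $\beta\ge0$, and $K>0$ is measurable. The function $K$ acts as a carrying capacity. The growth rate may be unbounded where $\rho$ is far below $K$.

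\begin{theorem}[Residual inequality for unbounded growth]\label{thm:main}
Let Assumption~\ref{ass:main} and \eqref{eq:envelope} hold, let $v$ be admissible with $\Jreg(v)<\infty$, and let $\mu=\mu[v]$. Choose a continuous function $\nu\ge0$ on $[0,T]$ and set
\[
  \theta(t):=\exp\Bigl(-\int_0^t\frac{\beta\dd s}{1+\nu(s)}\Bigr),\qquad
  \eps:=\frac{C_G}{4\gamma}\Jreg(v),\qquad
  C_G:=\sup_{0\le s\le t\le T}M_\mu(s)\,e^{\int_s^tG}.
\]
\begin{enumerate}
  \item[(i)] If
  \begin{equation}\label{eq:A}
    A:=e^{\int_0^TG}\sup_{0\le t\le T}\int_{\{K>\rho\}}K\Bigl(\frac K\rho\Bigr)^{\nu(t)}\Bigl(1+\log\frac K\rho\Bigr)\dd x<\infty,
  \end{equation}
  then for every $t\in[0,T]$,
  \begin{equation}\label{eq:main}
    \KL(\mu_t\|\rho_t)\le\Bigl(1+\log\frac1{\theta(t)}\Bigr)\max\{A,\eps\}^{1-\theta(t)}\,\eps^{\theta(t)} .
  \end{equation}
  \item[(ii)] The same statement holds for $\Hel(\mu_t,\rho_t)$ with the factor $1+\log(K/\rho)$ deleted from \eqref{eq:A}.
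\end{enumerate}
\end{theorem}

Take $\beta=0$, $K=\rho$ and $G(t)=\sup_x[g(t,x,\rho)]_+$. Then $\theta=1$, and \eqref{eq:main} is the bound $\KL\le C_G\Jreg/(4\gamma)$ of~\cite[Theorem~2.5(ii)]{HL}, now without a decay assumption on $\mu$. For $\beta>0$ the constant $A$ measures the tails, and it does not depend on $v$.

For example, the heterogeneous Fisher--KPP rate $g=k(x)(1-r/K_0(x))$ with $k\ge0$ satisfies \eqref{eq:envelope} for every $\beta>0$, with $G=0$ and $K=K_0e^{k/\beta}$. Suppose that all these functions $K$ are integrable, as for a Gaussian $K_0$ and a linearly growing $k$. Then part~(ii) with $\nu=0$ gives $\Hel=O(\eps^\vartheta)$ as $\eps\to0$ for every $\vartheta<1$.

\subsection{A linear bound requires bounded growth}\label{sec:necessary}

We next show that the loss in the exponent is not caused by the proof.

\begin{definition}[Regular problem]\label{def:regular}
Put $\hat g(t,x,\ell)=g(t,x,e^\ell)$. The problem \eqref{eq:rd} is \emph{regular} if $\partial_\ell\hat g\le0$ and the functions $b$, $\nabla\log\rho_0$, $\partial_t\hat g$, $\partial_x\hat g$ and $\partial_\ell\hat g$ are smooth and bounded, with bounded derivatives of every order.
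\end{definition}

The rate $g$ itself may be unbounded. A regular problem has a smooth positive solution $\rho$ whose exact velocity $v_\rho=b-\gamma\nabla\log\rho$ is admissible (Lemma~\ref{lem:exist}). The next theorem concerns this solution, which is the only one under the uniqueness hypothesis of~\cite{HL}.

\begin{theorem}[Necessity of bounded growth]\label{thm:necessary}
Let the problem be regular, with $\sup_tM_\rho(t)<\infty$, and suppose that $g(t,x,\rho(t,x))$ is not bounded above on $[0,T]\times\R^d$. Then there are admissible velocities $v_n$ with
\[
  \sup_{n,t}M_{\mu[v_n]}(t)<\infty,\qquad \Jreg(v_n)\to0,\qquad
  \frac{\Hel(\mu[v_n]_T,\rho_T)}{\Jreg(v_n)}\to\infty .
\]
\end{theorem}

For these problems, a bound $\KL\le C\Jreg$ with $C$ depending on the data and on $\sup_tM_\mu$ therefore holds if and only if the growth rate of the solution is bounded above.

\section{The two model equations}\label{sec:models}

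\subsection{Wasserstein--Fisher--Rao gradient flows}\label{sec:wfr}

Let $\pi$ and $\rho_0$ be smooth positive probability densities and let $\beta>0$. The WFR gradient flow of the KL divergence is \eqref{eq:rd} with
\begin{equation}\label{eq:wfr}
  b=\gamma\nabla\log\pi,\qquad g(x,r)=\beta\log\bigl(\pi(x)/r\bigr).
\end{equation}
For $\alpha\ge0$ we define
\[
  \theta_\alpha(t):=\frac{\alpha+e^{-\beta t}}{\alpha+1},\qquad
  A_\alpha:=\int\pi\Bigl(\frac\pi{\rho_0}\Bigr)^{\alpha}\Bigl(1+\log_+\frac\pi{\rho_0}\Bigr)\dd x .
\]
The constant $A_\alpha$ depends only on the data. In particular, $A_0$ is finite exactly when $\KL(\pi\|\rho_0)$ is finite.

\begin{theorem}[Optimal exponent for the WFR flow]\label{thm:wfr}
Let Assumption~\ref{ass:main} hold for \eqref{eq:wfr}. In (i) and (ii), let $v$ be admissible with $\Jreg(v)\le4\gamma$, let $\mu=\mu[v]$, and let $t\in[0,T]$.
\begin{enumerate}
  \item[(i)] If $A_\alpha<\infty$, then
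  \[
    \KL(\mu_t\|\rho_t)\le\Bigl(1+\log\frac1{\theta_\alpha(t)}\Bigr)A_\alpha^{1-\theta_\alpha(t)}\Bigl(\frac{\Jreg(v)}{4\gamma}\Bigr)^{\theta_\alpha(t)} .
  \]
  \item[(ii)] With no condition on $\pi/\rho_0$,
  \[
    \Hel(\mu_t,\rho_t)\le(1+\beta t)\Bigl(\frac{\Jreg(v)}{4\gamma}\Bigr)^{e^{-\beta t}} .
  \]
  \item[(iii)] Both exponents are optimal. Let $d\ge1$ and $\alpha\ge0$, and take
  \[
    \pi\propto\jb x^{-d-2}e^{-\alpha\jb x},\qquad\rho_0\propto\pi\,e^{-\jb x}.
  \]
  Then $A_\alpha<\infty$, and exactly one solution $\rho$ satisfies Assumption~\ref{ass:main}. For every $t\in(0,T]$ and every $\vartheta>\theta_\alpha(t)$, there are admissible $v_n$ with $\Jreg(v_n)\to0$ and $\Hel(\mu[v_n]_t,\rho_t)/\Jreg(v_n)^\vartheta\to\infty$.
\end{enumerate}
\end{theorem}

Jensen's inequality gives $A_\alpha\ge1$, and $\theta_\alpha\ge\alpha/(\alpha+1)$. For $\alpha>0$, part~(i) therefore yields
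\begin{equation}\label{eq:uniform}
  \sup_{0\le t\le T}\KL(\mu_t\|\rho_t)\le\Bigl(1+\log\frac{\alpha+1}\alpha\Bigr)A_\alpha^{\frac1{\alpha+1}}\Bigl(\frac{\Jreg(v)}{4\gamma}\Bigr)^{\frac\alpha{\alpha+1}} .
\end{equation}
The constant is independent of $T$, and it depends on the dimension and the target only through $A_\alpha$. By part~(iii), no larger exponent is valid for all times.

In the mixed Gaussian experiment of~\cite[Section~4.3]{HL}, the initial covariance is $0.3I$ and the largest variance of a target component is $2$. Hence $A_\alpha<\infty$ when $(1+\alpha)/2>\alpha/0.3$, and \eqref{eq:uniform} applies with every exponent below $3/20$.

\subsection{OU equation with a linear source}\label{sec:ou}

Let $b=-\kappa x$ and $g=a\cdot x$, with $\kappa>0$ and $a\ne0$, and let $\rho_0$ be a positive multiple of a nondegenerate Gaussian density. By~\cite[Proposition~D.1]{HL}, \eqref{eq:rd} has the solution $\rho_t=M(t)\,\mathcal N(m(t),\Sigma(t))$, where
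\[
  \dot\Sigma=-2\kappa\Sigma+2\gamma I,\qquad\dot m=-\kappa m+\Sigma a,\qquad\dot M=(a\cdot m)M .
\]
The composite objective of~\cite{HL} adds a multiple of a regularizer $\Jres$ to $\Jreg$. When $g$ does not depend on the density, \cite[Proposition~2.7]{HL} expresses it as
\[
  \Jres(v)=\int_0^T\frac1{M_\mu(t)}\int\mu\,\bigl|\partial_tR_v+\nabla(v\cdot R_v)\bigr|^2\dd x\dd t,
\]
with the time derivative taken inside each window. For $k,q\ge0$ we also introduce
\[
  J_{k,q}(v):=\int_0^T\!\!\int\jb x^k\bigl(1+e^{q\,\xi(t)\cdot x}\bigr)\mu\,|R_v|^2\dd x\dd t,\qquad
  \xi(t):=\frac{1-e^{-\kappa(T-t)}}\kappa\,a .
\]
Up to a bounded factor, $e^{\xi(t)\cdot x}$ is the mass at time $T$ produced by a unit mass placed at $(t,x)$. The weight is explicit, so $J_{k,q}$ can be evaluated on the same particles as $\Jreg$.

\begin{theorem}[Sharp weight for the OU equation]\label{thm:ou}
In this setting, the following hold for every $d\ge1$ and $T>0$.
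\begin{enumerate}
  \item[(i)] For every $k\ge0$ and $0\le q<1$, there are admissible $v_n$ with
  \[
    \Jreg(v_n)+\Jres(v_n)+J_{k,q}(v_n)\to0,\qquad\Hel(\mu[v_n]_T,\rho_T)\to\infty .
  \]
  \item[(ii)] For every $0\le k<2$, there are admissible $v_n$ with $J_{k,1}(v_n)\to0$ and $\KL(\mu[v_n]_T\|\rho_T)\to\infty$.
  \item[(iii)] There is a constant $C$, depending only on the data, such that every admissible $v$ with $J_{2,1}(v)\le1$ satisfies
  \[
    \sup_{0\le t\le T}\KL(\mu[v]_t\|\rho_t)\le C\,J_{2,1}(v).
  \]
\end{enumerate}
\end{theorem}

By part~(i), no tail estimate can extend the theorem of~\cite{HL} to this equation for all admissible velocities, even with the regularizer. By part~(ii), weighting the residual by the current mass and the exact future mass is still not enough for the KL divergence. The additional factor $\jb x^2$ suffices.

\section{Conclusion and discussion}\label{sec:conclusion}

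The self-consistency residual controls the error beyond bounded growth when the reaction saturates in the sense of \eqref{eq:envelope}--\eqref{eq:A}. The control is then of H\"older type. For the WFR flow, the optimal exponent is determined by how well the initial density covers the target. For the OU equation with a linear source the objective has to be changed, and $J_{2,1}$ is the weakest member of the family $J_{k,q}$ that controls the KL error.

All our statements concern the continuous objective and the worst admissible velocity. They do not address sampling error, time stepping or optimization, and the counterexamples need not arise in training. The WFR exponent is optimal under the condition $A_\alpha<\infty$, but a particular pair $(\pi,\rho_0)$ may allow a larger one. Gaussian data are not regular in the sense of Definition~\ref{def:regular}, and we have not determined the best exponent for the mixed Gaussian experiment.

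\begin{thebibliography}{99}
\small
\bibitem{BV} N.~M. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker--Planck equation. \emph{Mach. Learn.: Sci. Technol.}, 4:035012, 2023.
\bibitem{BRS} V.~I. Bogachev, M. R\"ockner and S.~V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.}, 271:1262--1300, 2016.
\bibitem{Che} J.-Y. Chemin. A remark on the inviscid limit for two-dimensional incompressible fluids. \emph{Comm. Partial Differential Equations}, 21:1771--1779, 1996.
\bibitem{CP} F.~R. Crucinio and S. Pathiraja. Preservation of log-concavity and convergence of Wasserstein--Fisher--Rao gradient flows. arXiv:2609.18118, 2026.
\bibitem{DP} C. Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback--Leibler divergence along its Fisher--Rao gradient flow. arXiv:2302.12229, 2023.
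\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.
\bibitem{HL} J. Hou and W. Li. Score-based neural ordinary differential equations for reaction-diffusions. arXiv:2611.18467, 2026.
\bibitem{LWX} J. Lu, Y. Wu and Y. Xiang. Score-based transport modeling for mean-field Fokker--Planck equations. \emph{J. Comput. Phys.}, 503:112859, 2024.
\bibitem{LLN} Y. Lu, J. Lu and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.
\bibitem{LSW} Y. Lu, D. Slep\v{c}ev and L. Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. \emph{Nonlinearity}, 36, 2023.
\bibitem{MMP} P. Michel, S. Mischler and B. Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.}, 84:1235--1260, 2005.
\bibitem{MZ} A. Mielke and J.-J. Zhu. Hellinger--Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, 2025.
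\bibitem{MM} A. Mustafi and S. Mukherjee. On the stability of spherical Hellinger--Kantorovich flows and their implications for differential privacy. arXiv:2605.23879, 2026.
\bibitem{Nir} L. Nirenberg. On elliptic partial differential equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 13:115--162, 1959.
\bibitem{SW} Z. Shen and Z. Wang. Entropy-dissipation informed neural network for McKean--Vlasov type PDEs. In \emph{NeurIPS}, 2023.
\bibitem{Shen} Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi and H. Hassani. Self-consistency of the Fokker--Planck equation. In \emph{COLT}, 2022.
\bibitem{Yud} V.~I. Yudovich. Non-stationary flow of an ideal incompressible liquid. \emph{USSR Comput. Math. Math. Phys.}, 3:1407--1456, 1963.
\bibitem{Zhou} Y. Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757, 2026.
\end{thebibliography}

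\appendix

\section{The truncated relative-entropy estimate}\label{app:entropy}

Here we prove Theorem~\ref{thm:main}. In all appendices, $\chi:\R^d\to[0,1]$ is a smooth function that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and $\chi_n(x)=\chi(x/n)$.

\subsection{Setting}

Write $R=R_v$, $F(t)=\int\mu|R|^2\dd x$ and $\mathcal A=b\cdot\nabla+\gamma\Delta$. Equation \eqref{eq:mu} is equivalent to
\begin{equation}\label{eq:perturbed}
  \partial_t\mu+\nabla\!\cdot\bigl(\mu(b+R)\bigr)=\gamma\Delta\mu+g(t,x,\mu)\,\mu,\qquad\mu(0)=\rho_0 .
\end{equation}
Let $\bar\mu=\max\{\mu,\rho\}$, and let $g_\mu$, $g_\rho$ and $\bar g$ be the rate evaluated at $\mu$, $\rho$ and $\bar\mu$. For $1\le N\le\infty$ we set
\[
  h:=\log\frac\mu\rho,\qquad h_N:=\min\{h,N\},\qquad\Xi_N:=\mu h_N+\rho\,(1-e^{h_N}).
\]
Then $\Xi_N=\rho\,\phi_N(\mu/\rho)\ge0$, where $\phi_N(s)=\int_1^s\min\{\log r,N\}\dd r$, and $\Xi_\infty$ is the KL integrand. As a function of $(\mu,\rho)$, $\Xi_N$ is $C^1$ with partial derivatives $h_N$ and $1-e^{h_N}$. We will use
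\begin{equation}\label{eq:elementary}
  (\sqrt\mu-\sqrt\rho)^2\le\Xi_1\le\bar\mu,\qquad
  \Xi_N\le\bar\mu\Bigl(1+\log\frac{\bar\mu}\rho\Bigr).
\end{equation}
Where $\mu\le\rho$, these follow from $(\sqrt s-1)^2\le\phi(s)\le1$ for $s\le1$. Where $\mu\ge\rho$, they follow from $\Xi_N\le\mu h_N$ and from $1-r^{-1/2}\le\min\{\log r,1\}$ for $r\ge1$.

\subsection{The local inequality}

\begin{lemma}\label{lem:local}
Let $1\le N\le\infty$, and let $\psi\ge0$ be smooth on $[0,T]\times\R^d$ with bounded support. On each window,
\begin{equation}\label{eq:local}
\begin{aligned}
  \ddt\int\psi\,\Xi_N\dd x\le{}&\int(\partial_t\psi+\mathcal A\psi+\bar g\psi)\,\Xi_N\dd x+\int\mu h_N\,R\cdot\nabla\psi\dd x\\
  &+\int\psi\mu\,\nabla h_N\cdot(R-\gamma\nabla h_N)\dd x .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_t\Xi_N=h_N\partial_t\mu+(1-e^{h_N})\partial_t\rho$, and we substitute \eqref{eq:perturbed} and \eqref{eq:rd}.

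\paragraph{Flux part.}
Since $h_N$ is locally Lipschitz in $x$, the divergence terms can be integrated by parts. They give
\[
  \int\nabla(\psi h_N)\cdot\bigl(\mu(b+R)-\gamma\nabla\mu\bigr)\dd x+\int\nabla\bigl(\psi(1-e^{h_N})\bigr)\cdot(\rho b-\gamma\nabla\rho)\dd x .
\]
The coefficient of $\nabla\psi$ is $\Xi_Nb-\gamma\nabla\Xi_N+\mu h_NR$. After one more integration by parts, it contributes $\int\Xi_N\mathcal A\psi+\int\mu h_NR\cdot\nabla\psi$. The other terms contain $\nabla h_N$, which vanishes almost everywhere on $\{h\ge N\}$. On $\{h<N\}$ we have $e^{h_N}\rho=\mu$, so these terms add up to
\[
  \psi\mu\,\nabla h_N\cdot\bigl(b+R-\gamma\nabla\log\mu-b+\gamma\nabla\log\rho\bigr)=\psi\mu\,\nabla h_N\cdot(R-\gamma\nabla h_N).
\]

\paragraph{Reaction part.}
The reaction contributes $\int\psi Q$, where $Q=g_\mu\mu h_N+g_\rho\rho(1-e^{h_N})$. If $\mu\ge\rho$, then $g_\rho\ge g_\mu=\bar g$ and $1-e^{h_N}\le0$. If $\mu\le\rho$, then $g_\mu\ge g_\rho=\bar g$ and $h_N\le0$. In both cases $Q\le\bar g\,\Xi_N$.
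\end{proof}

\subsection{Removing the cutoff}

\begin{lemma}\label{lem:global}
Let Assumption~\ref{ass:main} hold, and let $\sup_tM_\mu$ and $\Jreg(v)$ be finite. For $1\le N<\infty$ and $\lambda\in L^1(0,T)$,
\begin{equation}\label{eq:global}
  \int\Xi_N(t)\dd x\le\int_0^te^{\int_s^t\lambda}\Bigl(\frac{F(s)}{4\gamma}+\int[\bar g-\lambda(s)]_+\,\Xi_N(s)\dd x\Bigr)\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Take $\psi=\chi_n$ in \eqref{eq:local}. Since $\nabla h_N\cdot(R-\gamma\nabla h_N)\le|R|^2/(4\gamma)$,
\begin{equation}\label{eq:cut}
  \ddt\int\chi_n\Xi_N\dd x\le\lambda\int\chi_n\Xi_N\dd x+\frac F{4\gamma}+\int[\bar g-\lambda]_+\Xi_N\dd x+e_n,
\end{equation}
where $e_n=\int\Xi_N\mathcal A\chi_n+\int\mu h_NR\cdot\nabla\chi_n$. An integration by parts and \eqref{eq:J} give $\int\mu\mathcal A\chi_n=\int\mu(v-R)\cdot\nabla\chi_n$. Hence
\[
  e_n=\int(\Xi_N-N\mu)\,\mathcal A\chi_n\dd x+\int\mu\bigl(Nv-NR+h_NR\bigr)\cdot\nabla\chi_n\dd x .
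\]
The function $\phi_N(s)-Ns$ is bounded, because it is constant for $s\ge e^N$. Thus $|\Xi_N-N\mu|\le C\rho$. Next, $\mu h_N^2\le N^2\mu+\rho$, because $s\log^2s\le1$ for $s\le1$. Admissibility gives $|v|\le C\jb x$. Finally, $|\nabla\chi_n|\le C/\jb x$ and $|\Delta\chi_n|\le C$, and both vanish for $|x|<n$. Therefore
\[
  |e_n|\le C\int_{|x|\ge n}\Bigl(\mu\,(1+|R|^2)+\rho\Bigl(1+\frac{|b|}{\jb x}\Bigr)\Bigr)\dd x,
\]
where $C$ may depend on $N$ and $v$ but not on $n$. The integrand is in $L^1([0,T]\times\R^d)$, so $\int_0^T|e_n|\dd t\to0$. The function $t\mapsto\int\chi_n\Xi_N$ is continuous, piecewise $C^1$ and zero at $t=0$. Integrating \eqref{eq:cut} and letting $n\to\infty$ with Fatou's lemma proves \eqref{eq:global}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The tail estimate.}
Let $\Lambda=\beta/(1+\nu)$, and let $\lambda=G+\Lambda y$ with a continuous function $y(t)\ge0$ chosen below. Apply \eqref{eq:envelope} at $r=\bar\mu$ and use $z_+\le e^z$ to get
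\[
  [\bar g-\lambda]_+\le\Lambda\Bigl[(1+\nu)\log_+\frac K{\bar\mu}-y\Bigr]_+
  \le\Lambda e^{-y}\Bigl(\frac K{\bar\mu}\Bigr)^{1+\nu}\mathbf 1_{\{\bar\mu<K\}} .
\]
We multiply by the last bound in \eqref{eq:elementary} and use $\rho\le\bar\mu<K$. This gives
\begin{equation}\label{eq:tail}
  [\bar g-\lambda]_+\,\Xi_N\le\Lambda e^{-y}\,K\Bigl(\frac K\rho\Bigr)^{\nu}\Bigl(1+\log\frac K\rho\Bigr)\mathbf 1_{\{\rho<K\}} .
\end{equation}
The density $\mu$ no longer appears on the right. For $N=1$ the logarithmic factor can be deleted, since $\Xi_1\le\bar\mu$.

\paragraph{Choice of the threshold.}
Fix $\eps_1>\eps$ and put
\[
  B=\max\{A,\eps_1\},\qquad y(t)=\theta(t)\log\frac B{\eps_1},\qquad Y(t)=Be^{-y(t)}=B^{1-\theta(t)}\eps_1^{\theta(t)} .
\]
Since $\theta'=-\Lambda\theta$, we have $Y'=\Lambda yY$. Hence $Y\ge Y(0)=\eps_1$ and $e^{\int_s^t\lambda}=e^{\int_s^tG}\,Y(t)/Y(s)$. By \eqref{eq:global}, \eqref{eq:tail} and \eqref{eq:A},
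\[
  \int\Xi_N(t)\dd x\le\frac{Y(t)}{\eps_1}\int_0^te^{\int_s^tG}\frac{F(s)}{4\gamma}\dd s+Y(t)\int_0^t\Lambda(s)\frac{Ae^{-y(s)}}{Y(s)}\dd s .
\]
The first integral is at most $\eps$ by the definition of $C_G$. The second is at most $\int_0^t\Lambda=\log(1/\theta(t))$. Thus $\int\Xi_N(t)\le(1+\log(1/\theta(t)))\,Y(t)$. Now let $\eps_1\downarrow\eps$. Part~(i) follows from Fatou's lemma as $N\to\infty$. Part~(ii) follows from the case $N=1$ and \eqref{eq:elementary}. \qed

\section{Lower bounds for regular problems}\label{app:lower}

In this appendix the problem is regular. We construct a velocity with any prescribed compactly supported residual, and then show that a local residual leaves a lasting relative error.

\subsection{Velocities with a prescribed residual}

Let $\mathcal B$ be the class of smooth functions on $[0,T]\times\R^d$ that are bounded together with each of their spatial derivatives. Let $\bar\ell$ solve the pure reaction equation
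\[
  \partial_t\bar\ell=\hat g(t,x,\bar\ell),\qquad\bar\ell(0,x)=\log\rho_0(x).
\]
It exists on $[0,T]$ because $\hat g$ is Lipschitz. Differentiating repeatedly in $x$ and using Gr\"onwall's inequality shows that $\nabla\bar\ell\in\mathcal B$.

\begin{lemma}\label{lem:exist}
Let $R\in\mathcal B$ be a vector field with $|R|\le1$ and $|\nabla\!\cdot R|\le1$. Then \eqref{eq:perturbed} has a positive solution $\mu$ with $\log\mu-\bar\ell\in\mathcal B$ and $|\log\mu-\bar\ell|\le C$, where $C$ does not depend on $R$. The velocity $v=b+R-\gamma\nabla\log\mu$ is admissible, $\mu[v]=\mu$ and $R_v=R$.
\end{lemma}

\begin{proof}
For $Z=\mu e^{-\bar\ell}$, problem \eqref{eq:perturbed} becomes $Z(0)=1$ and
\[
  \partial_tZ=\gamma\Delta Z+(2\gamma\nabla\bar\ell-b-R)\cdot\nabla Z+c_RZ+\bigl[\hat g(t,x,\bar\ell+\log Z)-\hat g(t,x,\bar\ell)\bigr]Z,
\]
where $c_R=\gamma\Delta\bar\ell+\gamma|\nabla\bar\ell|^2-\nabla\!\cdot(b+R)-(b+R)\cdot\nabla\bar\ell$. The linear coefficients lie in $\mathcal B$, and $|c_R|\le C_0$ independently of $R$. For $Z$ in a compact subset of $(0,\infty)$, the last term and each of its derivatives in $(x,Z)$ are bounded.

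Cut this term off smoothly outside a neighborhood of $[e^{-C_0T},e^{C_0T}]$. The equation is then a heat equation with a globally Lipschitz perturbation in $(Z,\nabla Z)$. The usual contraction argument for Duhamel's formula gives a bounded solution on $[0,T]$, and differentiating that formula gives $Z\in\mathcal B$. The bracket has the sign opposite to that of $\log Z$. Hence $e^{-C_0t}$ is a subsolution and $e^{C_0t}$ is a supersolution, and the comparison principle gives $|\log Z|\le C_0t$. In particular the cutoff is inactive.

Finally $v\in\mathcal B$, so $v$ is admissible, and $\mu$ solves \eqref{eq:mu}. Uniqueness for \eqref{eq:mu} gives $\mu[v]=\mu$.
\end{proof}

The choice $R=0$ defines $\rho$. The number $p_0:=\sup|\nabla\log\rho|$ is finite, and every $\mu$ in Lemma~\ref{lem:exist} satisfies $c\rho\le\mu\le C\rho$.

\subsection{A local perturbation persists}

\begin{lemma}\label{lem:bump}
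Assume $\sup_tM_\rho<\infty$ and fix $\tau\in(0,T]$. There are constants $c,C$ such that, for every $y\in\R^d$, some admissible $v$ satisfies $\mu[v]\le C\rho$ and
\[
  0<\Jreg(v)\le C\max_{0\le s\le\tau}\rho(s,y),\qquad
  \Hel(\mu[v]_t,\rho_t)\ge c\,\rho(t,y)\quad\text{for }\tau\le t\le T .
\]
\end{lemma}

\begin{proof}
Fix a smooth $\eta\ge0$ supported in $(0,\tau)$ with $\int_0^\tau\eta=1$. For a radius $L\ge1$ to be chosen, define
\[
  R=-\eps_L\,\eta(t)\,\chi_L(x-y)\,I(t,x)\,e_1,\qquad
  I(t,x)=\frac1{\rho(t,x)}\int_{y_1}^{x_1}\rho(t,s,x_2,\dots,x_d)\dd s,
\]
where $e_1$ is the first coordinate vector. For $|x-y|\le2L$ we have $|I|\le2Le^{2p_0L}$. With $C_1=1+2\sup|\nabla\chi|$, it follows that
\begin{equation}\label{eq:source}
  S:=-\frac{\nabla\!\cdot(\rho R)}\rho=\eps_L\eta\,\bigl(\chi_L+I\,\partial_1\chi_L\bigr)
  \ge\eps_L\eta\,\bigl(1-C_1e^{2p_0L}\mathbf 1_{\{|x-y|\ge L\}}\bigr).
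\end{equation}
Since $\nabla\!\cdot R=-S-R\cdot\nabla\log\rho$, we can choose $\eps_L>0$ independently of $y$ so that $|R|\le1$ and $|\nabla\!\cdot R|\le1$. Let $\mu$ and $v$ be given by Lemma~\ref{lem:exist}.

The function $h=\log(\mu/\rho)$ is bounded and vanishes at $t=0$. By the mean value theorem, $g_\mu-g_\rho=-kh$ with $0\le k(t,x)\le k_0:=\sup|\partial_\ell\hat g|$. Subtracting the equations for $\log\mu$ and $\log\rho$ gives
\[
  \mathcal Ph:=\partial_th-\gamma\Delta h-(2\gamma\nabla\log\rho-b-R)\cdot\nabla h+kh=S+\gamma|\nabla h|^2\ge S .
\]
The drift in $\mathcal P$ is bounded by a constant $B_0$ that is independent of $y$ and $L$. Put
\[
  p=2p_0+1,\qquad\Theta=1+\gamma(p^2+pd)+B_0p,\qquad E=e^{\Theta t+p\jb{x-y}} .
\]
Since $|\nabla\jb x|\le1$ and $\Delta\jb x\le d$, we have $\mathcal PE\ge E$. Consider
\[
  \underline h=\eps_L\Bigl(e^{-k_0t}\int_0^t\eta\dd s-C_1\|\eta\|_\infty e^{-L}E\Bigr).
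\]
For $|x-y|\ge L$ we have $e^{-L}E\ge e^{2p_0L}$. Thus \eqref{eq:source} gives $\mathcal P\underline h\le\eps_L(\eta-C_1\|\eta\|_\infty e^{-L}E)\le S$ everywhere. The difference $h-\underline h$ is positive at $t=0$ and for large $|x|$, so the maximum principle yields $h\ge\underline h$.

Now fix $L$ so large that $C_1\|\eta\|_\infty e^{-L+\Theta T+2p}\le\frac12e^{-k_0T}$. Then $h\ge\frac12\eps_Le^{-k_0T}$ for $t\ge\tau$ and $|x-y|\le1$. On this ball $\rho(t,x)\ge e^{-p_0}\rho(t,y)$, which proves the lower bound for $\Hel=\int\rho\,(e^{h/2}-1)^2$. The residual is not identically zero, is bounded by $1$, and is supported in $\{t\le\tau,\ |x-y|\le2L\}$. On that set $\mu(t,x)\le C\rho(t,y)$. Since also $M_\mu\ge c\inf_tM_\rho>0$, the bounds for $\Jreg$ follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessary}}

Let $\Gamma=\hat g(t,x,\bar\ell)=\partial_t\bar\ell$. Since $\log\rho-\bar\ell$ is bounded, so is $g_\rho-\Gamma$, and $\Gamma$ is not bounded above. We have $\partial_t\Gamma=\partial_t\hat g+\Gamma\,\partial_\ell\hat g$. Hence $\operatorname{arsinh}\Gamma$ is Lipschitz in $t$, uniformly in $x$, and there are points $y_n$ with $\Gamma_n:=\min_t\Gamma(t,y_n)\to\infty$. For large $n$ this gives
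\[
  \rho(T,y_n)\ge c\,e^{T\Gamma_n/2}\max_{0\le s\le T/2}\rho(s,y_n).
\]
The left side is bounded, because $\rho(T,y)\le C\int_{|x-y|\le1}\rho(T,x)\dd x\le CM_\rho(T)$. The maximum on the right therefore tends to zero. Lemma~\ref{lem:bump} with $\tau=T/2$ and $y=y_n$ provides the velocities $v_n$. \qed

\section{The WFR flow}\label{app:wfr}

To apply Theorem~\ref{thm:main}, we need to bound \eqref{eq:A} in terms of the initial data.

\subsection{Propagation of moments}

\begin{lemma}\label{lem:moment}
Let $\rho$ be a smooth positive solution of \eqref{eq:rd} with the coefficients \eqref{eq:wfr}, and let $z_t=e^{\beta t}\log(\pi/\rho_t)$. For every convex non-decreasing $\Phi:\R\to[0,\infty)$,
\[
  \int\pi\,\Phi(z_t)\dd x\le\int\pi\,\Phi(z_0)\dd x .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Lu=\pi^{-1}\nabla\!\cdot(\pi\nabla u)$. The ratio $u=\rho/\pi$ solves $\partial_tu=\gamma\mathcal Lu-\beta u\log u$, so
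\[
  \partial_tz=\gamma\mathcal Lz-\gamma e^{-\beta t}|\nabla z|^2 .
\]
Suppose first that $\Phi$ is smooth and Lipschitz. Integration by parts and Young's inequality give
\begin{align*}
  \ddt\int\pi\chi_n^2\Phi(z)\dd x
  &=-\gamma\int\pi\chi_n^2\bigl(\Phi''+e^{-\beta t}\Phi'\bigr)|\nabla z|^2\dd x-2\gamma\int\pi\chi_n\Phi'\,\nabla z\cdot\nabla\chi_n\dd x\\
  &\le\gamma e^{\beta T}\int\pi\,\Phi'(z)\,|\nabla\chi_n|^2\dd x\le Cn^{-2}.
\end{align*}
Integrating in time and letting $n\to\infty$ proves the claim in this case. A Lipschitz $\Phi$ is a uniform limit of its mollifications. A general $\Phi$ is an increasing limit of Lipschitz functions of the same type, obtained by continuing $\Phi$ along a tangent line. Monotone convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wfr}}

\paragraph{Parts (i) and (ii).}
For a ball $U$, let $m_U(t)=\int_{X_t(U)}\mu\dd x$. The transport theorem and the inequality $\mu\log(\pi/\mu)\le\pi-\mu$ give
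\[
  m_U'=\beta\int_{X_t(U)}\mu\log\frac\pi\mu\dd x\le\beta(1-m_U).
\]
Since $m_U(0)\le1$, we get $m_U\le1$ for every $U$, and so $M_\mu\le1$.

Condition \eqref{eq:envelope} holds with $G=0$ and $K=\pi$. Hence $\eps\le\Jreg(v)/(4\gamma)\le1$ in Theorem~\ref{thm:main}. Choose $\nu(t)=\alpha e^{\beta t}$. Then $\theta=\theta_\alpha$, because $\theta_\alpha(0)=1$ and $\theta_\alpha'/\theta_\alpha=-\beta/(1+\alpha e^{\beta t})$. The integrand in \eqref{eq:A} is at most $\pi\Phi(z_t)$, where $\Phi(z)=e^{\alpha z}(1+z_+)$ is convex and non-decreasing. Lemma~\ref{lem:moment} gives $A\le A_\alpha$. Since $A_\alpha\ge1$, we have $\max\{A,\eps\}\le A_\alpha$, and (i) follows. For (ii), apply Theorem~\ref{thm:main}(ii) with $\nu=0$, where the constant $A$ is at most $\int\pi=1$.

\paragraph{Part (iii).}
The integrand of $A_\alpha$ is $O(\jb x^{-d-1})$, so $A_\alpha<\infty$. The problem is regular, with $\hat g=\beta(\log\pi-\ell)$ and $\bar\ell=\log\pi+e^{-\beta t}\log(\rho_0/\pi)$. The solution $\rho$ of Lemma~\ref{lem:exist} satisfies $\rho\le C\pi$, and $b$ is bounded, so Assumption~\ref{ass:main} holds. Since $\mu[v_\rho]=\rho$ and $\Jreg(v_\rho)=0$, part~(ii) shows that any other solution satisfying that assumption equals $\rho$.

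As $|y|\to\infty$, uniformly in $s\in[0,T]$,
\[
  \log\rho(s,y)=-(1+\alpha)\,\theta_\alpha(s)\,|y|+O(\log|y|).
\]
Given $\vartheta>\theta_\alpha(t)$, choose $\tau\in(0,t]$ so small that $\vartheta\,\theta_\alpha(\tau)>\theta_\alpha(t)$. The velocities of Lemma~\ref{lem:bump} then satisfy $\Jreg\to0$ as $|y|\to\infty$, and
\[
  \log\frac{\Hel(\mu_t,\rho_t)}{\Jreg^\vartheta}\ge(1+\alpha)\bigl(\vartheta\,\theta_\alpha(\tau)-\theta_\alpha(t)\bigr)|y|-O(\log|y|)\to\infty .
\]
Since $\Hel\le\KL$, the exponent in (i) is optimal. The case $\alpha=0$ shows the same for (ii). \qed

\section{The OU equation}\label{app:ou}

Here we prove Theorem~\ref{thm:ou}. Unless stated otherwise, constants depend only on the data and on $k$ and $q$.

\subsection{A family of Gaussian mixtures}

Let $r:[0,T]\to\R^d$ be piecewise smooth and let $0<p\le1/2$. Define $\delta$, $\eta$ and $\sigma$ by
\[
  \dot\delta=-\kappa\delta+r,\qquad\dot\eta=a\cdot\delta,\qquad\delta(0)=0,\quad\eta(0)=0,\qquad\sigma(t,x)=e^{\eta(t)}\rho(t,x-\delta(t)).
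\]
Direct substitution shows that $\sigma$ solves \eqref{eq:rd} with the drift $b+r$. By linearity, $\mu=(1-p)\rho+p\sigma$ solves \eqref{eq:perturbed} with $R=\omega r$, where
\[
  \omega=\frac{p\sigma}\mu=\frac1{1+e^{-u}},\qquad
  u=\log\frac p{1-p}+\eta+\delta^\top\Sigma^{-1}(x-m)-\frac12\delta^\top\Sigma^{-1}\delta .
\]
The corresponding velocity is
\[
  v=b+R-\gamma\nabla\log\mu=v_\rho+\omega\,(r-\gamma\Sigma^{-1}\delta).
\]
Both $v_\rho$ and $u$ are affine in $x$. Hence $v$ is admissible, $\mu[v]=\mu$ and $R_v=R$. We also have $M_\mu\ge c$ and $\mu\omega^2\le p\sigma$. Finally, let $\zeta=\eta+\xi\cdot\delta$. Since $\dot\xi=\kappa\xi-a$ and $\xi(T)=0$,
\begin{equation}\label{eq:zeta}
  \dot\zeta=\xi\cdot r,\qquad\zeta(0)=0,\qquad\zeta(T)=\eta(T).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:ou}(i).}
Put $s_0=\xi(0)\cdot a>0$ and fix $q'\in(q,1)$. For large $L$, take $p=e^{-q's_0L}$, and let $r=L^2a$ on $[0,1/L]$ and $r=0$ afterwards. The residual vanishes on the second window. On the first window,
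\[
  |\delta|\le CL,\qquad0\le\eta\le C,\qquad0\le\xi\cdot\delta\le s_0L,
\]
and therefore
\[
  |\nabla u|\le CL,\qquad|\partial_tu|\le CL^3\jb x,\qquad|v|\le CL^2\jb x,\qquad|\nabla v|\le CL^3 .
\]
Since $0\le\mathrm d\omega/\mathrm du\le\omega$, we get $|R|\le CL^2\omega$ and $|\partial_tR+\nabla(v\cdot R)|\le CL^5\jb x\,\omega$. Using $\mu\omega^2\le p\sigma$, we conclude that
\[
  \Jreg+\Jres+J_{k,q}\le C\,p\,L^{12+k}e^{qs_0L}\to0 .
\]
On the other hand, \eqref{eq:zeta} gives $\eta(T)=s_0L+O(1)$. Thus $M_\mu(T)\ge ce^{(1-q')s_0L}\to\infty$. The claim follows from $\Hel(\mu_T,\rho_T)\ge\bigl(M_\mu(T)^{1/2}-M(T)^{1/2}\bigr)^2$. \qed

\paragraph{Proof of Theorem~\ref{thm:ou}(ii).}
On $[0,T/2]$, where $\xi\cdot a\ge c$, prescribe $\zeta$ and $r$ by
\[
  e^{\zeta(t)/2}=1+\frac{2t}T\bigl(e^{L/2}-1\bigr),\qquad r=\frac{\dot\zeta}{\xi\cdot a}\,a,
\]
and let $r=0$ afterwards. This agrees with \eqref{eq:zeta} and gives $\eta(T)=L$. The shift $\delta$ is a non-negative multiple of $a$, with $|\delta|\le CL$ and $|\delta(T)|\ge cL$. In particular $\eta\le\zeta$, and the substitution $x\mapsto x+\delta$ gives $\int\jb x^k(1+e^{\xi\cdot x})\sigma\dd x\le CL^ke^\zeta$. With $p=e^{-L}L^{-1-k/2}$,
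\[
  J_{k,1}\le CpL^k\int_0^{T/2}e^\zeta\dot\zeta^2\dd t\le CpL^ke^L=CL^{k/2-1}\to0 .
\]
Let $U=\{x:a\cdot(x-m(T)-\delta(T))\ge0\}$. Then $\mu_T(U)\ge\frac12pe^LM(T)\ge cL^{-1-k/2}$, while $\rho_T(U)\le Ce^{-cL^2}$. Jensen's inequality on $U$ yields, for large $L$,
\[
  \KL(\mu_T\|\rho_T)\ge\mu_T(U)\Bigl(\log\frac{\mu_T(U)}{\rho_T(U)}-1\Bigr)\ge cL^{1-k/2},
\]
which tends to infinity. \qed

\subsection{Proof of Theorem~\ref{thm:ou}(iii)}

Write $J=J_{2,1}(v)\le1$ and fix $t_1\in(0,T]$. All constants below are uniform in $t_1$. For $t\le t_1$ let
\[
  \xi_1(t)=\frac{1-e^{-\kappa(t_1-t)}}\kappa\,a,\qquad
  \varphi(t,x)=\exp\Bigl(\xi_1(t)\cdot x+\gamma\int_t^{t_1}|\xi_1|^2\dd s\Bigr).
\]
Then $\partial_t\varphi+\mathcal A\varphi+(a\cdot x)\varphi=0$ and $\varphi(t_1)=1$. Since $\xi_1$ lies on the segment from $0$ to $\xi$, we also have $\varphi\le C(1+e^{\xi\cdot x})$. Set
\[
  \tilde\mu=\varphi\mu,\qquad\tilde\rho=\varphi\rho,\qquad
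  \mathcal E(t)=\int\varphi\,\Xi_\infty\dd x,\qquad\mathcal I(t)=\int\tilde\mu\,|\nabla h|^2\dd x .
\]

\paragraph{The weighted entropy inequality.}
The flow of $v$ is bi-Lipschitz, uniformly in time, and
\[
  \log\mu(t,X_t)=\log\rho_0(X_0)+\int_0^t\bigl(a\cdot X_s-\nabla\!\cdot v(s,X_s)\bigr)\dd s .
\]
Hence $\mu$ lies between two Gaussian functions and $h$ grows at most quadratically. These two bounds depend on $v$. We use them only to see that $\mathcal E$ and $\int\tilde\mu$ are bounded and that terms containing derivatives of $\chi_n$ vanish as $n\to\infty$. For the terms containing $R$, this also uses the Cauchy--Schwarz inequality and $J<\infty$.

Testing \eqref{eq:perturbed} with $\chi_n\varphi$ and letting $n\to\infty$ gives
\[
  \int\tilde\mu(t)\dd x=\int\tilde\rho(0)\dd x+\int_0^t\!\!\int\tilde\mu\,R\cdot\xi_1\dd x\dd s .
\]
By Young's and Gr\"onwall's inequalities and $J\le1$, we get $\int\tilde\mu\le C$. Next apply Lemma~\ref{lem:local} with $N=\infty$ and $\psi=\chi_n\varphi$, integrate in time and let $n\to\infty$. Since $\nabla h\cdot(R-\gamma\nabla h)\le|R|^2/(2\gamma)-\gamma|\nabla h|^2/2$, we obtain
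\begin{equation}\label{eq:ou_entropy}
  \mathcal E(t)+\frac\gamma2\int_0^t\mathcal I\dd s\le CJ+C\int_0^t\!\!\int\tilde\mu\,|h|\,|R|\dd x\dd s<\infty .
\end{equation}

\paragraph{Control of the cross term.}
We claim that
\begin{equation}\label{eq:cross}
  \int\frac{\tilde\mu\,h^2}{\jb x^2}\dd x\le C\,(\mathcal E+\mathcal I).
\end{equation}
We may assume that $\mathcal I$ is finite at the time considered. First, $\Xi_\infty=\mu(h-1+e^{-h})$ satisfies
\begin{equation}\label{eq:h2}
  \mu h^2\le(2+h_+)\,\Xi_\infty .
\end{equation}
For $h\le0$ this is $e^{-h}\ge1-h+h^2/2$. For $h\ge0$ it says that $h-2+(2+h)e^{-h}\ge0$, and this function vanishes at $0$ and has derivative $1-(1+h)e^{-h}\ge0$.

The function $\tilde\rho$ is a Gaussian whose parameters range over a compact set. So $|\nabla\log\tilde\rho|\le C\jb x$, and there is a constant $B\ge1$ with
\[
  2+c|x|^2\le\log(B/\tilde\rho)\le C\jb x^2 .
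\]
Write $h=\log(\tilde\mu/B)+\log(B/\tilde\rho)$ and let $w=(\sqrt{\tilde\mu}-\sqrt B)_+$. Where $\log(\tilde\mu/B)\le\jb x^2$, we have $2+h_+\le C\jb x^2$. By \eqref{eq:h2}, this region contributes at most $C\mathcal E$ to \eqref{eq:cross}. Elsewhere $\tilde\mu\ge eB$ and $0<h\le C\log(\tilde\mu/B)$, so $\tilde\mu h^2\le Cw^{2+4/d}$.

On $\{\tilde\mu>B\}$ we have $h\ge2+c|x|^2$, and hence $\varphi\,\Xi_\infty\ge\tilde\mu(h-1)\ge c\tilde\mu\jb x^2$. Therefore
\[
  \int|\nabla w|^2\dd x=\frac14\int_{\{\tilde\mu>B\}}\tilde\mu\,|\nabla h+\nabla\log\tilde\rho|^2\dd x\le C(\mathcal I+\mathcal E).
\]
The Gagliardo--Nirenberg inequality~\cite{Nir} states that $\int w^{2+4/d}\le C_d\|w\|_{L^2}^{4/d}\|\nabla w\|_{L^2}^2$ for non-negative $w\in H^1(\R^d)$. Since $\|w\|_{L^2}^2\le\int\tilde\mu\le C$, this proves \eqref{eq:cross}.

\paragraph{Conclusion.}
For every $\iota>0$,
\[
  \tilde\mu|h||R|\le\iota\,\frac{\tilde\mu h^2}{\jb x^2}+\frac1{4\iota}\jb x^2\tilde\mu|R|^2 .
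\]
Insert this in \eqref{eq:ou_entropy}, use \eqref{eq:cross}, and choose $\iota$ small enough to absorb $\int_0^t\mathcal I$. This leaves $\mathcal E(t)\le CJ+C\int_0^t\mathcal E\dd s$. Gr\"onwall's inequality and $\varphi(t_1)=1$ give $\KL(\mu_{t_1}\|\rho_{t_1})=\mathcal E(t_1)\le CJ$. \qed

\end{document}
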